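# IDENTIFICATION ROBUST CONFIDENCE INTERVALS IN POLYNOMIAL TIME AND THE PRICE OF HETEROSCEDASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how strong the instruments must be for identification robust inference to be computationally feasible with $K$ endogenous regressors and $L$ instruments. Let $\mu^2$ be the concentration parameter of the heteroscedasticity robust Anderson–Rubin statistic, and let $\tau$ be a variance ratio measuring heteroscedasticity. We assume i.i.d. data, symmetric errors, a fourth moment bound, and a sample size of order at least $L^2$. All orders are up to powers of $K$ and logarithms. Test inversion, whose cost is exponential in $K$, gives bounded intervals when $\mu^2$ exceeds $\sqrt L$. We construct intervals with finite sample coverage which require polynomially many arithmetic operations and are bounded when $\mu^2$ exceeds $\sqrt L+\min(L,\sqrt\tau)$. Both terms are needed: the first is a statistical limit, and any honest procedure which improves on the second decides 3-SAT. A similar obstruction holds for estimation. When observations come in clusters of two, even strong identification does not allow for bounded honest intervals in polynomial time, unless $NP\subseteq BPP$.

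## 1. Introduction

We study confidence intervals for the coefficients of the structural equation

$$y_i=x_i^\top\beta+u_i,\qquad i=1,\dots,n;\tag{1.1}$$
$$\mathbb E[z_iu_i]=0.\tag{1.2}$$

The $K$ regressors in $x_i$ can all be endogenous, the $L$ instruments in $z_i$ can be many and weak, and the errors can be heteroscedastic.

The usual way to be robust to weak instruments is to test each value of $\beta$ and keep those which are not rejected. Under homoscedasticity, the Anderson and Rubin (1949) set is a quadric with explicit projections (Dufour and Taamouti (2005)). Under heteroscedasticity, the best combination of the instruments changes with the tested value. One then has to explore the sublevel sets of the nonconvex objective function of the continuously updated estimator, henceforth CUE (Hansen, Heaton, and Yaron (1996), Stock and Wright (2000)). A grid search has a cost exponential in $K$.

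Gautier, Rose, and Tsybakov (2018), henceforth GRT, put this obstacle at the center of their analysis. They write their self-normalized (SNIV) confidence set as a nonconvex quadratic program, note that such programs are NP-hard in general, and turn to convex relaxations (see also Gautier and Rose (2022)). Relaxations preserve coverage, but they can be unbounded when the exact set is small. This leaves open how much has to be lost in exchange for tractability.

More recently, Moreira, Newey, and Sharifvaghefi (2026) and Schlemper and Moreira (2026) have given exact algebraic methods for the CUE and for test inversion. We know of no method with a cost polynomial in $K$ whose power is guaranteed under arbitrarily strong heteroscedasticity. Nor do we know of a lower bound, caused by heteroscedasticity, which applies to all tractable procedures. This article provides both.

The table gives the order of the concentration parameter $\mu^2$ which guarantees bounded honest intervals. It ignores powers of $K$ and logarithms. It assumes symmetric errors, a fourth moment bound, and $n$ of order at least $L^2$. The lower bounds in the last column are conditional on the hardness of 3-SAT.

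| | Unlimited computation | Polynomial time |
|---|---|---|
| Independent observations, variance ratio $\tau$ | $\sqrt L$ | $\sqrt L+\min(L,\sqrt\tau)$ |
| Clusters of two observations, $\tau$ unrestricted | $\sqrt L$ | no power of $L$ suffices |

The order $\sqrt L$ is familiar for fixed $K$ (Newey and Windmeijer (2009), Mikusheva and Sun (2022)). Our contribution is the last column.

The positive result is Theorem 4.1. We draw parameter values at random, estimate the optimal instrument at each of them, and average these into $K+1$ instruments. We show that the average keeps enough information to shrink an ellipsoid. In this way the order $\sqrt L$ is attained in polynomial time for variance ratios as large as $L$. Beyond $\tau=L^2$, further heteroscedasticity costs only logarithms.

The negative result is Theorem 5.1. It applies to every honest procedure, whether or not it is a relaxation, and it needs only the worst-case hardness of 3-SAT. When $\tau\ge L^2$ and $K$ grows, it makes the many weak instruments range $\sqrt L\ll\mu^2\ll L$ computationally hard, up to powers of $K$. The same construction shows that the SNIV and CUE problems are NP-hard to approximate within a factor $L^{1-\epsilon}$, without any sparsity constraint.

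Several ingredients come from earlier work.

- Learning instruments on a separate sample is due to Angrist and Krueger (1995) and Dufour and Jasiak (2001). Coverage by self-normalization is taken from GRT.
- The determinant argument is that of the ellipsoid method.
- Gaussian randomization for nonconvex quadratic programs, and fans of hyperplanes as bad instances for it, appear in Luo, Sidiropoulos, Tseng, and Zhang (2007).
- Related matrix problems are known to be NP-hard (Poljak and Rohn (1993), Gillis and Glineur (2011)). Those results concern particular optimization problems and do not constrain other statistical procedures. Zhang, Wainwright, and Jordan (2014) obtain a statistical gap from a worst-case assumption in sparse regression.
- Our lower bounds use the argument of Dufour (1997) that honest sets are unbounded without identification.

Our results have limits. The powers of $K$ in the upper and lower bounds do not match. We do not treat sparsity or $L>n$. The algorithm splits the sample many times and is not designed to be efficient under strong identification. All proofs are in the appendix.

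## 2. Preliminaries

### 2.1. Notations

The data are i.i.d. copies of $(Y,X,Z)$, with $n\ge3$ and $K\ge2$. Set $d=K+1$, $W=(Y,-X^\top)^\top$, and $b(\beta)=(1,\beta^\top)^\top$. The residual at $\beta$ is then $U(\beta)=W^\top b(\beta)$. Coordinates in $\mathbb R^d$ are numbered from $0$, and $e_0,e_1,\dots$ is the canonical basis.

For $b\in\mathbb R^d$ and a $d\times d$ matrix $M\succeq0$, define
$$\Psi=\mathbb E[ZW^\top],\qquad \Sigma_b=\mathbb E[ZZ^\top(W^\top b)^2],\qquad \Sigma_M=\mathbb E[ZZ^\top\,W^\top MW].$$
Hats denote sample counterparts. The Euclidean and Frobenius norms are both written $|\cdot|$. The letters $C$ and $c$ denote large and small positive absolute constants, which can change from line to line.

### 2.2. Honesty

We use the symmetry scenario of GRT and set
$$\mathcal Ident=\{\beta:\ ZU(\beta)\text{ and }-ZU(\beta)\text{ have the same law}\}.$$
Fix $\alpha\in(0,1/4]$ and a unit vector $a\in\mathbb R^K$. An interval $\widehat I$ is *honest* over a class of distributions if $\mathbb P(a^\top\beta\in\widehat I)\ge1-\alpha$ for all $\mathbb P$ in the class and all $\beta\in\mathcal Ident$.

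### 2.3. Strength of the Instruments and Heteroscedasticity

The population CUE objective function is
$$S(b)=(\Psi b)^\top\Sigma_b^{-1}\Psi b=\max_{\lambda\neq0}\frac{(\mathbb E[\lambda^\top Z\,W^\top b])^2}{\mathbb E[(\lambda^\top Z\,W^\top b)^2]}\in[0,1].\tag{2.1}$$
We define
$$\mu^2=n\min_{b\ne0:\ b_0=0}S(b),\qquad \mathcal N(t)=\{\beta:\ nS(b(\beta))<t\}.$$
With a weak homoscedastic first stage, $\mu^2$ is, to first order, the smallest eigenvalue of the concentration matrix. The set $\mathcal N(t)$ collects the values at which the Anderson–Rubin statistic has noncentrality below $t$. By continuity, it is bounded when $\mu^2>t$.

**Definition 2.1.** For an integer $\tau\ge2$ and $\kappa\ge1$, the class $\mathcal P(\tau,\kappa)$ consists of the distributions such that $\mathcal Ident\neq\emptyset$, $\Sigma_b$ is finite and positive definite for all $b\neq0$, and:

(P.1) there is $Q$ with $I\preceq Q\preceq nI$ such that $\Sigma_b\preceq\tau\Sigma_{b'}$ whenever $b^\top Qb=b'^\top Qb'$;

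(P.2) for all $b\ne0$, $\mathbb E\big[|\Sigma_b^{-1/2}ZW^\top b|^4\big]\le\kappa L^2$.

We write $\mathcal P(\infty,\kappa)$ when (P.1) is dropped.

Condition (P.1) holds if $\sigma^2(Z)Q\preceq\mathbb E[WW^\top|Z]\preceq\tau\sigma^2(Z)Q$ for some function $\sigma^2$. Throughout,
$$\rho=\min(L,\sqrt\tau).$$

### 2.4. A Motivating Example

Suppose that the instruments are indicators of $L$ equally likely sites or judges, and the regressors are $K$ treatments. Then
$$S(b)=\frac1L\sum_{l=1}^L\frac{(\mathbb E[W^\top b\,|\,\text{site }l])^2}{\mathbb E[(W^\top b)^2\,|\,\text{site }l]}.\tag{2.2}$$
The ratio $\tau$ is large when different combinations of the treatments are nearly constant in different sites. Which sites are informative then depends on the tested value.

We denote by $\mathcal G(\tau)$ the designs of this type which belong to $\mathcal P(\tau,3)$ and have $W$ Gaussian within each site. For Gaussian sites, (P.2) holds automatically with $\kappa=3$. Our lower bounds for independent observations only require honesty over $\mathcal G(\tau)$.

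### 2.5. Computation

Running times count arithmetic operations, comparisons, square roots, and Gaussian draws. Our reductions turn a statistical procedure into an algorithm for satisfiability in the same model of computation.

They also apply to randomized Turing machines which read polynomially many digits of each observation, because these digits can be simulated with negligible error. The classes $NP$, $RP$, and $BPP$ refer to that model.

## 3. A Benchmark without Computational Constraints

Let $\ell_0=\ln(n/\alpha)$. Split the sample into $N_0=\lceil CK\ell_0\rceil$ batches, each made of three blocks of equal size. In a batch, compute $\widehat\Sigma_b$ on the first block, and $\widehat\Psi_2$ and $\widehat\Psi_3$ on the other two. With adj denoting the adjugate, set
$$F(b)=(\widehat\Psi_2b)^\top\mathrm{adj}(\widehat\Sigma_b)\,\widehat\Psi_3b .$$
Let $\widehat{\mathcal S}$ be the set of $\beta$ such that $F(b(\beta))>0$ in fewer than three quarters of the batches.

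**Proposition 3.1.**

(i) The set $\widehat{\mathcal S}$ contains each $\beta\in\mathcal Ident$ with probability at least $1-\alpha$. If $\mathbb P\in\mathcal P(\infty,\kappa)$ and $n\ge C\kappa KL^2\ell_0^2$, then $\widehat{\mathcal S}\subseteq\mathcal N(CK\ell_0\sqrt L)$ with probability at least $1-\alpha$.

(ii) Let $n\ge L\ge K$, and let $\widehat I$ be an interval for $\beta_1$ which is honest over $\mathcal G(2)$. There is $\mathbb P\in\mathcal G(2)$ with $\mu^2\ge\sqrt L/(40K)$ under which $\widehat I$ is bounded with probability less than $1/2$.

This is the threshold of Mikusheva and Sun (2022), stated for our classes. Checking one value of $\beta$ is easy. The known ways to project $\widehat{\mathcal S}$ take a time exponential in $K$.

## 4. Confidence Intervals in Polynomial Time

### 4.1. Averaging Optimal Instruments

Let $b=B\gamma$, where $\gamma$ is standard Gaussian in $\mathbb R^d$ and $M=BB^\top\succ0$. The optimal instrument at $b$ has coefficients $\Sigma_b^{-1}\Psi b$. We replace $\Sigma_b$ by $\Sigma_b+\delta^2\Sigma_M$. The first lemma shows that, for most $b$, this changes little.

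**Lemma 4.1.** Let $\delta=1/(32\rho)$. Under (P.1), $\delta^2\Sigma_M\preceq\Sigma_b$ with probability at least $7/8$ over $\gamma$.

The second lemma bounds the variance of an average of instruments. It uses the fact that each observation contributes to $\Sigma_b$ a fixed matrix times the square of a linear form in $b$.

**Lemma 4.2.** Let $v_1,\dots,v_m\in\mathbb R^L$ satisfy $\sum_iv_iv_i^\top=I$. Let $\omega_1,\dots,\omega_m$ be unit vectors of $\mathbb R^d$, let $\delta\in(0,1)$, and set
$$\widetilde\Sigma(\gamma)=\sum_i\big((\omega_i^\top\gamma)^2+\delta^2\big)v_iv_i^\top .$$

(i) For every square integrable $\lambda(\gamma)\in\mathbb R^L$,
$$\big|\mathbb E_\gamma[\lambda\gamma^\top]\big|^2\le\frac2\delta\,\mathbb E_\gamma[\lambda^\top\widetilde\Sigma\lambda].$$

(ii) Suppose that $\lambda$ also depends on a variable $\xi$ independent of $\gamma$, and that $\mathbb E_\xi[\lambda\lambda^\top]\preceq\widetilde\Sigma(\gamma)^{-1}$ for all $\gamma$. Then
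$$\mathbb E_\xi\big|\mathbb E_\gamma[\lambda\gamma^\top]\big|^2\le L\,(2+\ln(1/\delta))^2.$$

The inequality $\widetilde\Sigma\succeq\delta^2I$ alone would give a factor $\delta^{-2}$ in both bounds. Part (i) reduces it to $\delta^{-1}$ for the signal. Part (ii) reduces it to logarithms for the estimation error of the instruments. They produce, respectively, the terms $\rho$ and $\sqrt L$ in the threshold.

### 4.2. The Procedure

We test the hypotheses $H_\theta:\ a^\top\beta\ge\theta$. Let $\Gamma_\theta$ be the symmetric matrix such that
$$b^\top\Gamma_\theta b=b_0\Big(\sum_{k=1}^Ka_kb_k-\theta b_0\Big).$$
The parameters are
$$\ell=\ln\frac{n\tau}\alpha,\quad N=\lceil80d\ell\rceil,\quad m=\Big\lfloor\frac n{3N}\Big\rfloor,\quad r^2=\frac{16\ell}m,\quad\delta=\frac1{32\rho},\quad\epsilon_0=\frac1{\tau n^3}.$$
If $m=0$, we report $\mathbb R$.

**Algorithm 4.1.** Start from $A=I_d$ and $\nu=0$. Repeat the following steps $N$ times, each time with three new blocks of $m$ observations.

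1. Replace $A$ by the positive definite matrix $A-t\Gamma_\theta$, $t\ge0$, which has the largest determinant. Set $M=A^{-1}=BB^\top$.

2. Draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_n$ and set $b_j=B\gamma_j$. With $\widehat\Sigma$ from the first block and $\widehat\Psi_2$ from the second, compute
$$\Lambda=\frac1n\sum_{j=1}^n\big(\widehat\Sigma_{b_j}+\delta^2\widehat\Sigma_M\big)^{-1}\widehat\Psi_2b_j\,\gamma_j^\top .$$
A term whose matrix is singular is set to zero.

3. On the third block, compute
$$G=\widehat\Psi_3^\top\Lambda\Lambda^\top\widehat\Psi_3,\qquad V=\frac1m\sum_i|\Lambda^\top z_i|^2w_iw_i^\top,\qquad V_+=r^2V+\epsilon_0\,\mathrm{tr}(V)I .$$

4. Call the round *successful* if $\mathrm{tr}(GM)>4\,\mathrm{tr}(V_+M)$. In that case, update
$$A\leftarrow A+\frac{G-V_+}{\mathrm{tr}(GM)},\qquad\nu\leftarrow\nu+\frac{\epsilon_0\,\mathrm{tr}(V)}{\mathrm{tr}(GM)} .$$

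Reject $H_\theta$ if $\nu\ge1$ at the end.

Step 1 is explicit because $\Gamma_\theta$ has rank two. In Step 3, the inequality $b^\top Gb\le r^2b^\top Vb$ is the sum of the squared SNIV constraints for the $d$ instruments $\Lambda^\top Z$.

To obtain an interval, let $\bar\theta=\tau n^2$ and use the grid $n^{-1}\mathbb Z\cap[-\bar\theta,\bar\theta]$. If $H_{\bar\theta}$ is not rejected, the upper end of $\widehat I$ is $+\infty$. Otherwise, bisection finds a rejected grid point whose left neighbor either is not rejected or equals $-\bar\theta$. This point is the upper end. The lower end is obtained in the same way from $-a$. All tests use the same data.

### 4.3. Main Result

**Theorem 4.1.**

(i) The interval $\widehat I$ is computed in a time polynomial in $n$, $K$, $L$, and $\ell$.

(ii) It is honest over all distributions, for every choice of $\tau$.

(iii) Let $t_1=CK^2\ell^3(\sqrt L+\rho)$. Suppose that $\mathbb P\in\mathcal P(\tau,\kappa)$, $n\ge C\kappa KL^2\ell^2$, and $\mu^2\ge4t_1$. Then, with probability at least $1-\alpha$, $\widehat I$ is contained in the bounded interval
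$$\Big[\inf_{\beta\in\mathcal N(t_1)}a^\top\beta-\frac1n,\ \ \sup_{\beta\in\mathcal N(t_1)}a^\top\beta+\frac1n\Big].$$

**Remark 4.1.** By (ii), $\tau$ need not be known. One can intersect the intervals obtained for $\tau=2,4,\dots,2^J$, each at level $\alpha/J$.

## 5. Lower Bounds for All Tractable Procedures

A *formula of size $k$* is a 3-CNF formula with $k$ variables and at most $2k$ clauses, in which literals can be repeated. Any 3-CNF formula can be put in this form by adding variables whose values are forced. This increases the length linearly and preserves the number of solutions.

**Theorem 5.1.** Let $\epsilon\in(0,1/4]$, $\rho\ge96K/\epsilon$, $n\ge L^2$, and $t_2=c\,\epsilon^2\rho/K^2$.

(i) Let $\widehat I$ be an interval for $\beta_1$ which is honest over $\mathcal G(\tau)$. Suppose that it is bounded with probability at least $1/2$ under every $\mathbb P\in\mathcal G(\tau)$ with $\mu^2\ge t_2$. Then a bounded number of calls to $\widehat I$ decides satisfiability of formulas of size $K-1$, with error probability at most $1/3$.

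(ii) Consider the pairs $\mathbb P\in\mathcal G(\tau)$, $\beta\in\mathcal Ident$ such that
$$\mu^2\ge t_2,\qquad\mathcal N(t_2)\subseteq\{\beta':|\beta'-\beta|_\infty\le2\epsilon\}.$$
Suppose that an estimator satisfies $\mathbb P(|\widehat\beta-\beta|_\infty<1)\ge1/2$ for all these pairs. Then one call to $\widehat\beta$ solves any formula of size $K$ which has exactly one solution, with probability at least $0.45$.

In both cases, the additional work is polynomial in $n$.

Take $L$, $\tau$, and $n$ to be fixed powers of $K$. A polynomial time procedure then implies $NP\subseteq BPP$ in case (i). In case (ii) it implies $NP=RP$, by Valiant and Vazirani (1986).

For instance, let $\epsilon=1/K$, $L=K^{11}$, $\tau=L^2$, and $n=L^3$. For large $K$, on the class in (ii), all points of $\widehat{\mathcal S}$ are within $2/K$ of $\beta$ with probability at least $1-\alpha$. Yet no polynomial time estimator is uniformly consistent on that class, unless $NP=RP$.

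When $K$ is a power of $\ln L$, the upper and lower bounds differ only by logarithms.

**Corollary 5.1.** Fix $\alpha$ and a rational $p>0$. Let $K\to\infty$, $L=2^{\lceil\sqrt K\rceil}$, $n=L^3$, and $\tau=\lceil L^p\rceil$. Consider intervals for $\beta_1$ which are honest over $\mathcal P(\tau,3)$, and bounded with probability at least $1/2$ under all its members with $\mu^2\ge t$. Up to powers of $\ln L$, the smallest possible $t$ is:

(i) $\sqrt L$, without computational constraints;

(ii) $\sqrt L+\min(L,\sqrt\tau)$, in polynomial time, provided that no randomized algorithm decides formulas of size $k$ in time $2^{o(k)}$.

The proviso is the randomized exponential time hypothesis (see Impagliazzo, Paturi, and Zane (2001)), taken in the model of computation of Section 2.5.

The next result concerns the two optimization problems behind test inversion.

**Proposition 5.1.** For every $\epsilon>0$, given a rational data set whose instruments are group indicators, each of the following is NP-hard to approximate within a factor $L^{1-\epsilon}$:

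(i) the infimum over $\beta\in\mathbb R^K$ of the sample version of $S(b(\beta))$;

(ii) the infimum of the $r_0$ for which the SNIV set
$$\Big\{\beta\in\mathbb R^K:\ \max_{l\le L}\frac{|\mathbb E_n[Z_lU(\beta)]|}{\mathbb E_n[(Z_lU(\beta))^2]^{1/2}}\le r_0\Big\}$$
is nonempty, where $\mathbb E_n$ is the sample mean.

## 6. Clustered Data

Suppose now that each of $n$ i.i.d. clusters contains two observations, as in a panel with two periods. Replace $ZW^\top$ by $Z_1W_1^\top+Z_2W_2^\top$ in all definitions. In particular, $\Sigma_b$ is the second moment matrix of $(Z_1W_1^\top+Z_2W_2^\top)b$.

Proposition 3.1 (i) and its proof are unchanged. However, the structure used in Section 4.1 is lost, and Theorem 4.1 has no analogue.

**Theorem 6.1.** Let $L=6(K-1)$ and let $n$ be arbitrary. Suppose that an interval for $\beta_1$ is honest over the clustered class $\mathcal P(\infty,3)$. Suppose also that it is bounded with probability at least $1/2$ under all members of this class with $\mu^2\ge n/(500K^2)$. Then a bounded number of calls to it, and work polynomial in $n$ and $K$, decide with error probability at most $1/3$ whether a formula of size $K-1$ has a not-all-equal solution.

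The latter problem is NP-complete (Schaefer (1978)). Take $n=K^p$ for any integer $p\ge4$. For large $K$, the set $\widehat{\mathcal S}$ is bounded with probability at least $1-\alpha$ on these strongly identified designs. No polynomial time honest interval has this guarantee, unless $NP\subseteq BPP$.

## Appendix

### A.1. Some Facts from Probability

**(F1)** (Efron (1969).) If $X_1,\dots,X_m$ are independent and symmetric, then
$$\mathbb P\Big(\Big(\frac1m\sum_iX_i\Big)^2>\frac{r^2}m\sum_iX_i^2\Big)\le2e^{-mr^2/2}.$$

**(F2)** Under (P.2), for fixed $b\neq0$ and a block of size $m$,
$$\mathbb P\big(\widehat\Sigma_b\not\succeq\Sigma_b/2\big)\le L\exp\big(-m/(96\kappa L^2)\big).$$

To see this, let $\xi=\Sigma_b^{-1/2}ZW^\top b$ and $R=4\kappa L^2$. Then $\mathbb E[\xi\xi^\top1\{|\xi|^2\le R\}]\succeq(3/4)I$. The matrix Chernoff bound (Tropp (2012)) concerns a sum of independent $L\times L$ matrices lying between $0$ and $RI$, whose mean has smallest eigenvalue $s$. It states that the smallest eigenvalue of the sum is below $(1-u)s$ with probability at most $Le^{-u^2s/(2R)}$. Apply it with $u=1/3$.

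**(F3)** Consider sets of the form $\{\text{data}:F(b)>0\}$, indexed by $b\in\mathbb R^d$, where $F$ is a polynomial of degree at most $2L$ in $b$. They form a class of VC dimension at most $Cd\ln(2L)$ (Warren (1968)). By the Vapnik–Chervonenkis inequality, with at least $C(d\ln(2L)+\ln(1/\alpha))$ i.i.d. draws, all empirical frequencies are within $1/8$ of their means with probability at least $1-\alpha$.

**(F4)** Suppose that $\mathcal Ident$ contains vectors with arbitrarily large first coordinate. Then an honest interval for $\beta_1$ is bounded with probability at most $\alpha$. Indeed, $\mathbb P(\widehat I\subseteq[-t,t])\le\alpha$ for every $t$.

### A.2. Proof of Proposition 3.1

(i) For $\beta\in\mathcal Ident$, the vector $\widehat\Psi_3b(\beta)$ is symmetric and independent of the other blocks. Thus $F(b(\beta))>0$ with probability at most $1/2$. By Hoeffding's inequality, $\beta$ is excluded with probability at most $e^{-N_0/8}\le\alpha$.

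Let $m$ be the block size and fix $b$ with $mS(b)\ge C\sqrt L$. Choose coordinates such that $\Sigma_b=I$, and let $g=\Psi b$, so that $|g|^2=S(b)$. By (F2) and Markov's inequality, with probability at least $0.96$,
$$\widehat\Sigma_b\succeq I/2\qquad\text{and}\qquad g^\top\widehat\Sigma_bg\le50|g|^2 .$$
Given such a first block, $F(b)$ has the sign of $(\widehat\Psi_2b)^\top\widehat\Sigma_b^{-1}\widehat\Psi_3b$. This variable has mean $g^\top\widehat\Sigma_b^{-1}g\ge S(b)/50$ and variance at most $8S(b)/m+4L/m^2$. Hence $\mathbb P(F(b)>0)\ge7/8$. By (F3), all such $b$ are excluded simultaneously with probability at least $1-\alpha$.

(ii) Assign the sites cyclically to the regressors, site $l$ going to regressor $k(l)$. In site $l$, let $X\sim N(\vartheta\eta_le_{k(l)},I)$, where $\vartheta^2=\sqrt L/(10n)$. Let $Y$ be an independent standard normal variable. Take $\eta_l=1$ if $k(l)\neq1$, and $\eta_l=\pm1$ otherwise. These designs belong to $\mathcal G(2)$, and (2.2) gives $\mu^2\ge n\vartheta^2/(4K)$.

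Let $\mathbb P_0$ be the design with $\eta_l=0$ when $k(l)=1$. Fact (F4) applies to $\mathbb P_0$. Mix the laws of the sample over independent uniform signs. The $\chi^2$ divergence of this mixture from $\mathbb P_0^{\otimes n}$ satisfies
$$1+\chi^2=\mathbb E_{\eta,\eta'}\Big(1+\frac1L\sum_{k(l)=1}\big(e^{\vartheta^2\eta_l\eta'_l}-1\big)\Big)^n\le\exp\Big(n\vartheta^4+\frac{n^2\vartheta^4}L\Big)\le e^{0.02}.$$
The total variation distance is therefore below $0.1$. For some choice of signs, the interval is bounded with probability at most $\alpha+0.1<1/2$. ∎

### A.3. Proofs of the Results of Section 4

**Proof of Lemma 4.1.** Suppose first that $\rho=L$, and choose coordinates such that $\Sigma_M=I$. Set
$$v=Z|B^\top W|,\qquad h=W^\top b/|B^\top W| .$$
Observations with $W=0$ play no role. For fixed data, $h$ is standard normal. Moreover $\mathbb E[vv^\top]=I$ and $\Sigma_b=\mathbb E[h^2vv^\top]$, where the expectations are over the data.

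Let $t=1/(16L)$ and $P=\mathbb E[vv^\top1\{|h|\le t\}]$. Then $\mathbb E_\gamma\mathrm{tr}(P)\le tL$, so $\mathrm{tr}(P)\le1/2$ with probability at least $7/8$. On that event, $\Sigma_b\succeq t^2(I-P)\succeq\delta^2I$.

Suppose now that $\rho=\sqrt\tau$. Let $\zeta=b^\top Qb/\mathrm{tr}(QM)$. Averaging (P.1) gives $\zeta\Sigma_M\preceq\tau\Sigma_b$. The variable $\zeta$ is a convex combination of independent $\chi^2_1$ variables. Hence, for $s>0$,
$$\mathbb P(\zeta\le s)\le e^{1/2}\,\mathbb E[e^{-\zeta/(2s)}]\le e^{1/2}(1+1/s)^{-1/2}\le\sqrt{es}.$$
Take $s=\delta^2\tau=1/1024$. ∎

**Proof of Lemma 4.2.** Let $h_i=\omega_i^\top\gamma$, $D_i=(h_i^2+\delta^2)^{1/2}$, and $c_p=\mathbb E[D_i^{-p}]$. Bounding the normal density gives
$$c_2\le2/\delta,\qquad c_1\le2+\ln(1/\delta).$$

The variables $h_i^2$ and $D_i^{-p}$ are negatively correlated. The part of $\gamma$ orthogonal to $\omega_i$ is independent of $D_i$. Hence $\mathbb E[(e^\top\gamma)^2D_i^{-p}]\le c_p$ for every unit vector $e$. By the Cauchy–Schwarz inequality,
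$$\big|\mathbb E_\gamma[\lambda\gamma^\top]\big|^2=\sum_i\max_{|e|=1}\big(\mathbb E_\gamma[(v_i^\top\lambda)(e^\top\gamma)]\big)^2\le c_p\,\mathbb E_\gamma\sum_iD_i^p(v_i^\top\lambda)^2.\tag{A.1}$$
Taking $p=2$ proves (i).

For (ii), let $E=\sum_iD_iv_iv_i^\top$. Inequality (A.1) with $p=1$ bounds the quantity of interest by $c_1\mathbb E_\gamma\mathrm{tr}(E\widetilde\Sigma^{-1})$.

Let $O$ have rows $v_i^\top$, and let $D=\mathrm{diag}(D_i)$. Since $OO^\top\preceq I$,
$$E^2=O^\top DOO^\top DO\preceq O^\top D^2O=\widetilde\Sigma .$$
Therefore $\widetilde\Sigma^{-1}\preceq E^{-2}$ and $\mathrm{tr}(E\widetilde\Sigma^{-1})\le\mathrm{tr}(E^{-1})$.

For a unit vector $e$, Jensen's inequality gives $(e^\top Ee)^{-1}\le\sum_i(e^\top v_i)^2/D_i$. Summing over an orthonormal eigenbasis of $E$ yields $\mathrm{tr}(E^{-1})\le\sum_i|v_i|^2/D_i$. The mean of the right-hand side is $Lc_1$. ∎

The next lemma is the main step. Let $\mathcal C_\theta=\{b\ne0:b^\top\Gamma_\theta b\ge0\}$ and $\eta=t_1/n$.

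**Lemma A.1.** Suppose that $\mathbb P\in\mathcal P(\tau,\kappa)$, $n\ge C\kappa KL^2\ell^2$, and $S\ge\eta$ on $\mathcal C_\theta$. Then, from any $A\succ0$, a round of Algorithm 4.1 is successful with probability at least $1/2$.

**Proof.** *Step 1: many draws are informative.* The matrix $\Gamma_\theta$ has a positive eigenvalue, so the maximum in the first step of the algorithm is attained. Its first order condition gives $\mathrm{tr}(\Gamma_\theta M)\ge0$.

Thus, for $b=B\gamma$, the form $b^\top\Gamma_\theta b$ is a product of two centered jointly Gaussian variables with nonnegative covariance. It is nonnegative with probability at least $1/2$. By Lemma 4.1, the set
$$\mathcal A=\{\gamma:\ S(b)\ge\eta,\ \delta^2\Sigma_M\preceq\Sigma_b\}$$
has Gaussian measure at least $3/8$.

*Step 2: the first block.* Let $R=2d+8\ell$ and $g=\Psi b$. Define
$$\widetilde\Sigma=\widehat\Sigma_b+\delta^2\widehat\Sigma_M,\qquad\chi=1\{\widehat\Sigma_b\succeq\Sigma_b/2,\ |\gamma|^2\le R\},$$
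$$s(\gamma)=\chi\,g^\top\widetilde\Sigma^{-1}g,\qquad\bar s=\mathbb E_\gamma[s(\gamma)].$$
We have $0\le s\le2S(b)\le2$.

The condition on $n$ makes the bound in (F2) at most $n^{-2}$. It also ensures that $R\le n\delta^2$. In addition, $\mathbb P(|\gamma|^2>R)\le2^{d/2}e^{-R/4}\le n^{-2}$. Hence $\mathbb P(\chi=0)\le2n^{-2}$.

Fix $\gamma\in\mathcal A$ and let $\lambda_0=\Sigma_b^{-1}g$. By the Cauchy–Schwarz inequality,
$$s\ge\chi\,S(b)^2/(\lambda_0^\top\widetilde\Sigma\lambda_0).$$
The denominator has mean at most $2S(b)$. So the event $\{\gamma\in\mathcal A,\ s<\eta/400\}$ has joint probability at most $1/200+2n^{-2}\le1/100$. By Markov's inequality, its conditional probability given the first block exceeds $1/8$ with probability at most $0.08$.

Apply (F2) also to each column of $B$ and sum the resulting inequalities. With probability at least $0.9$, the first block then satisfies
$$\bar s\ge\eta/1600,\qquad\widehat\Sigma_M\succeq\Sigma_M/2.\tag{A.2}$$

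Multiplying the $j$th term of $\Lambda$ by $\chi(\gamma_j)$, for each $j$, changes $\Lambda$ with probability at most $2/n$. We analyze this modified matrix, conditionally on a first block which satisfies (A.2). The instruments $\Lambda^\top Z$ are invariant under invertible linear changes of $Z$, so we can assume $\widehat\Sigma_M=I$. Then $\widetilde\Sigma$ has the form in Lemma 4.2, with
$$v_i=z_i|B^\top w_i|/\sqrt m,\qquad\omega_i=B^\top w_i/|B^\top w_i| .$$

*Step 3: the variance of the averaged instruments.* Write $\Lambda=n^{-1}\sum_j(\lambda_1+\lambda_2)(\gamma_j)\gamma_j^\top$, where
$$\lambda_1=\chi\widetilde\Sigma^{-1}g,\qquad\lambda_2=\chi\widetilde\Sigma^{-1}(\widehat\Psi_2-\Psi)b .$$
We have $\lambda_1^\top\widetilde\Sigma\lambda_1=s$. Averaging over the second block gives
$$\mathbb E_2[\lambda_2\lambda_2^\top]\preceq\frac\chi m\widetilde\Sigma^{-1}\Sigma_b\widetilde\Sigma^{-1}\preceq\frac{2\chi}m\widetilde\Sigma^{-1}.\tag{A.3}$$

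Given the data, the $\gamma_j$ are i.i.d. Therefore, for $k=1,2$,
$$\mathbb E\Big|\frac1n\sum_j\lambda_k(\gamma_j)\gamma_j^\top\Big|^2\le\mathbb E_2\big|\mathbb E_\gamma[\lambda_k\gamma^\top]\big|^2+\frac Rn\,\mathbb E|\lambda_k|^2 .$$
By Lemma 4.2, the first term is at most $2\bar s/\delta$ for $k=1$, and at most $CL\ell^2/m$ for $k=2$. Since $\widetilde\Sigma\succeq\delta^2I$ and $R\le n\delta^2$, the second term is at most $\bar s$ for $k=1$, and at most $2L/m$ for $k=2$.

Let $q=\mathrm{tr}(\Lambda^\top\Sigma_M\Lambda)$. By (A.2), $q\le2|\Lambda|^2$. With probability at least $0.9$,
$$q\le C\big(\rho\bar s+L\ell^2/m\big).\tag{A.4}$$

*Step 4: their signal.* We have
$$\mathrm{tr}(\Lambda^\top\Psi B)=\frac1n\sum_js(\gamma_j)+\frac1n\sum_j\lambda_2(\gamma_j)^\top\Psi b_j .$$
The first average has mean $\bar s$ and variance at most $2\bar s/n$. By Jensen's inequality and (A.3), the second has second moment at most $2\bar s/m$.

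By (A.2) and the definitions of $t_1$ and $m$,
$$m\bar s\ge C'K\ell^2(\sqrt L+\rho),\tag{A.5}$$
where $C'$ can be made arbitrarily large through the constant in $t_1$. By Chebyshev's inequality, the trace is at least $\bar s/2$ with probability at least $0.95$. In that case,
$$|\Lambda^\top\Psi B|\ge\bar s/(2\sqrt d).\tag{A.6}$$

*Step 5: the third block.* Given $\Lambda$,
$$\mathbb E_3|\Lambda^\top(\widehat\Psi_3-\Psi)B|^2\le q/m,\qquad\mathbb E_3\,\mathrm{tr}(VM)=q .$$
By (P.1), $\Sigma_b\preceq\tau n\Sigma_{b'}$ for all unit vectors $b$ and $b'$. Hence $\mathrm{tr}(M)\Sigma_I\preceq d\tau n\Sigma_M$. It follows that
$$\mathbb E_3\,\mathrm{tr}(V_+M)\le(r^2+\epsilon_0d\tau n)q\le2r^2q .$$
Recall that $\mathrm{tr}(GM)=|\Lambda^\top\widehat\Psi_3B|^2$. Given (A.6), with probability at least $0.9$,
$$\sqrt{\mathrm{tr}(GM)}\ge\frac{\bar s}{2\sqrt d}-\sqrt{\frac{20q}m},\qquad\mathrm{tr}(V_+M)\le40r^2q .$$
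The round is then successful as soon as $\bar s^2\ge Cd\ell q/m$. By (A.4), it is enough that
$$(m\bar s)^2\ge Cd\ell\,(\rho\,m\bar s+L\ell^2),$$
and this follows from (A.5). The failure probabilities add up to at most $0.35+2/n<1/2$. ∎

**Proof of Theorem 4.1.** We first check that $A$ remains positive definite. In a successful round, the new matrix $A'$ satisfies
$$B^\top A'B=I+G'-V',$$
where $G',V'\succeq0$, $\mathrm{tr}(G')=1$, and $\mathrm{tr}(V')\le1/4$. Thus $A'\succ0$, and
$$\frac{\det A'}{\det A}\ge\det(I+G')\,(1-\mathrm{tr}(V'))\ge\frac32.\tag{A.7}$$
Step 1 never decreases the determinant.

(i) Bisection uses $O(\ell)$ tests. Each test has $N$ rounds, and each round consists of polynomially many matrix operations.

(ii) Let $\beta\in\mathcal Ident$ and $b=b(\beta)$. In each round, $\Lambda$ is independent of the third block. Apply (F1) to the $d$ coordinates of $\Lambda^\top ZU(\beta)$. We obtain $b^\top Gb\le r^2b^\top Vb$, except with probability $2de^{-8\ell}$.

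Counting both $a$ and $-a$, the grids contain at most $6\tau n^3$ hypotheses. Also $N,d\le n$. So the inequality holds in all rounds of all tests, except with probability $12\tau n^5e^{-8\ell}\le\alpha$.

On that event, consider a true hypothesis $H_\theta$. Since $b^\top\Gamma_\theta b\ge0$, the final matrix satisfies
$$0<b^\top Ab\le(1-\nu)|b|^2 .$$
Hence $\nu<1$. No true hypothesis is rejected, and $\widehat I$ contains $a^\top\beta$.

(iii) Suppose that a test ends with $\nu<1$. By Jensen's inequality, $G\preceq V\preceq\mathrm{tr}(V)I$ in each round. So, for some $t\ge0$, the final matrix satisfies
$$0\prec A\preceq(1+1/\epsilon_0)I-t\Gamma_\theta .$$
The nonzero eigenvalues of $\Gamma_\theta$ are $(-\theta\pm\sqrt{\theta^2+1})/2$. The product of $t$ and the positive one must be less than $1+1/\epsilon_0$. This gives
$$\det A\le(1+1/\epsilon_0)^d\big(1+(2\bar\theta+1)^2\big)\le e^{(4d+7)\ell}.$$
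By (A.7), at most $19d\ell<N/4$ rounds were successful.

If $S\ge\eta$ on $\mathcal C_\theta$, Lemma A.1 and Hoeffding's inequality show that this has probability at most $e^{-N/8}\le e^{-20\ell}$. Hence, with probability at least $1-\alpha$, all grid hypotheses with $S\ge\eta$ on $\mathcal C_\theta$ are rejected.

The cone $\mathcal C_\theta$ consists of the nonzero vectors with $b_0=0$ and of the nonzero multiples of the $b(\beta)$ with $a^\top\beta\ge\theta$. Since $\mu^2\ge t_1$, every grid point above $\theta^*=\sup_{\mathcal N(t_1)}a^\top\beta$ is rejected.

It remains to check that $|\theta^*|<\bar\theta$. The set $\mathcal N(t_1)$ is nonempty because it contains $\mathcal Ident$. For $\beta\ne0$ and $\lambda\neq0$, consider $\lambda^\top Z\,W^\top b$ at $b=(1,\beta)$ and at $b=(0,\beta)$. By (P.1), the $L^2$ norm of the difference is at most $\sqrt{\tau n}/|\beta|$ times the norm of the second variable. Thus, by (2.1),
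$$\sqrt{S(1,\beta)}\ge\sqrt{S(0,\beta)}-2\sqrt{\tau n}/|\beta|\ge2\sqrt\eta-2\sqrt{\tau n}/|\beta| .$$
Every $\beta\in\mathcal N(t_1)$ therefore satisfies $|\beta|\le2\sqrt{\tau n/\eta}\le2n\sqrt\tau<\bar\theta$. Bisection returns an upper end of at most $\theta^*+1/n$. The lower end is treated in the same way. ∎

### A.4. Proofs of the Results of Section 5

Fix a formula of size $k$, an integer $T\ge1$, and $\epsilon\in(0,1/4]$. We work in $\mathbb R^{k+1}$. An assignment $\sigma\in\{-1,1\}^k$ is represented by $v^\sigma=(1,\sigma)$. A clause is represented by the sum $f$ of the three vectors $\pm e_j$ of its literals. It is satisfied if and only if $f^\top v^\sigma\ge-1$.

A *grid* of an interval consists of $2T+1$ equally spaced points, including the ends. We form the following pairs $(p,q)$:

- $(e_0,\ e_j-te_0)$ and $(e_j,\ e_0-te_j)$, for $j=1,\dots,k$ and $t$ in the grid of $[-1+\epsilon,1-\epsilon]$;
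- $(e_0,\ f-te_0)$, for each clause $f$ and $t$ in the grid of $[-4,-2]$.

There are $L_0\le12kT$ pairs, and each has $|p|=1$ and $|q|\le5$.

Call $v$ *admissible* if $v_0\ne0$ and there is a solution $\sigma$ such that $1-\epsilon<\sigma_jv_j/v_0<1/(1-\epsilon)$ for all $j$.

**Lemma A.2.**

(i) If $\sigma$ is a solution, every pair satisfies $|p^\top v^\sigma|=1$ and $|q^\top v^\sigma|\ge\epsilon$.

(ii) If $|v|_\infty=1$ and $v$ is not admissible, some pair satisfies $|p^\top v|\ge3/4$ and $|q^\top v|\le1/T$.

**Proof.** Part (i) follows from the ranges of $t$. For (ii), there are three cases.

If $|v_0|\le1-\epsilon$, take $j$ with $|v_j|=1$. Use the pair $(e_j,e_0-te_j)$ with $t$ closest to $v_0/v_j$.

If $|v_0|>1-\epsilon$ and $|v_j/v_0|\le1-\epsilon$ for some $j$, use the pair $(e_0,e_j-te_0)$ with $t$ closest to $v_j/v_0$.

Otherwise, all ratios $|v_j/v_0|$ lie in $(1-\epsilon,1/(1-\epsilon))$. Since $v$ is not admissible, the signs of the $v_j/v_0$ violate some clause $f$. Then $f^\top v/v_0\in[-4,-2]$. Use the pair $(e_0,f-te_0)$ with $t$ closest to this value. ∎

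**Proof of Theorem 5.1.** Take $k=K-1$ for (i) and $k=K$ for (ii). Set
$$T=\Big\lfloor\frac\rho{12K}\Big\rfloor,\qquad\varsigma^2=\frac1{(k+1)T^2},\qquad\vartheta=\frac\epsilon{10\sqrt n}.$$
Then $T\ge\rho/(24K)\ge4/\epsilon$ and $L_0\le L$. Assign the pairs cyclically to the $L$ sites. Each pair has probability at least $1/(2L_0)$.

*Two families of designs.* In a site with pair $(p,q)$, let $\Omega=qq^\top+\varsigma^2I$. Under $\mathbb P^\circ$, draw $\Xi\sim N(\vartheta p,\Omega)$. This law can be simulated from the formula alone.

For a solution $\sigma$, let $\mathbb P^\sigma$ be the law in which the mean is replaced by $\vartheta p^\sigma$, where
$$p^\sigma=p-\Omega v^\sigma\,\frac{p^\top v^\sigma}{(v^\sigma)^\top\Omega v^\sigma}.$$
Under $\mathbb P^\sigma$, the variable $\Xi^\top v^\sigma$ is centered Gaussian in every site. By Lemma A.2 (i),
$$|\Omega^{-1/2}(p-p^\sigma)|\le1/\epsilon.\tag{A.8}$$
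The Kullback–Leibler divergence between the two laws of the sample is thus at most $n\vartheta^2/(2\epsilon^2)$. By Pinsker's inequality, their total variation distance is at most $1/20$.

*Heteroscedasticity.* Since $n\ge L^2$, we have $\vartheta(1/\varsigma+1/\epsilon)\le1$. Hence, under all these laws, the second moment matrix of $\Xi$ in a site lies between $\Omega$ and $2\Omega$. Its eigenvalues belong to $[\varsigma^2,52]$, and $52/\varsigma^2\le\tau$.

*Strength.* Let $v$ be nonadmissible with $|v|_\infty=1$. For the pair given by Lemma A.2 (ii), we have $v^\top\Omega v\le2/T^2$. Therefore, using (A.8),
$$\frac{|p^\top v|}{\sqrt{v^\top\Omega v}}\ge\frac T2,\qquad\frac{|(p^\sigma)^\top v|}{\sqrt{v^\top\Omega v}}\ge\frac T2-\frac1\epsilon\ge\frac T4 .$$
Under $\mathbb P^\circ$ and under every $\mathbb P^\sigma$, it follows that
$$\frac nL\sum_l\frac{(\mathbb E[\Xi^\top v|\,l])^2}{\mathbb E[(\Xi^\top v)^2|\,l]}\ge\frac{n\vartheta^2T^2}{64L_0}\ge t_2 .\tag{A.9}$$

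(i) Let $X=\Xi$, and let $Y$ be an independent standard normal variable. All the designs belong to $\mathcal G(\tau)$, with $0\in\mathcal Ident$. Run $\widehat I$ on a sample from $\mathbb P^\circ$.

If the formula has no solution, no vector is admissible. Then (2.2) and (A.9) give $\mu^2\ge t_2$. The interval is bounded with probability at least $1/2$.

If $\sigma$ is a solution, then under $\mathbb P^\sigma$ we have $tv^\sigma\in\mathcal Ident$ for all real $t$. By (F4) and the total variation bound, the interval is bounded under $\mathbb P^\circ$ with probability at most $\alpha+1/20\le0.3$. A bounded number of repetitions separates the two cases.

(ii) Let $W=\Xi$, and let $\sigma$ be the unique solution. Then $\mathbb P^\sigma\in\mathcal G(\tau)$ and $\sigma\in\mathcal Ident$. Every admissible vector is a multiple of some $b(\beta')$ with $|\beta'-\sigma|_\infty\le2\epsilon$. By (A.9), the pair $(\mathbb P^\sigma,\sigma)$ is therefore in the stated class.

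Under $\mathbb P^\sigma$, the signs of $\widehat\beta$ equal $\sigma$ with probability at least $1/2$. On a sample from $\mathbb P^\circ$, they do so with probability at least $0.45$. ∎

**Proof of Corollary 5.1.** Here $K$ and $\ell$ are bounded by powers of $\ln L$, and the conditions on $n$ hold for large $K$. The upper bounds follow from Proposition 3.1 (i) and Theorem 4.1. The lower bound $\sqrt L$ is Proposition 3.1 (ii).

For the lower bound $\rho$, apply Theorem 5.1 (i) with $\epsilon=1/4$. A time polynomial in $n$ is $2^{O(\sqrt K)}$, which the proviso excludes. ∎

**Proof of Proposition 5.1.** Use the pairs of Lemma A.2 with accuracy parameter $1/4$ and one site per pair, so that $L=L_0$ and $d=k+1$. Let
$$\varsigma=1/(dT),\qquad\vartheta=\varsigma/d,\qquad\Omega=qq^\top+\varsigma^2I .$$
In each site, the values of $W$ are the $2(d+1)$ rational points $\vartheta p\pm q$ and $\vartheta p\pm\varsigma e_j$, for $0\le j\le k$. Their mean is $\vartheta p$. Their covariance is $\Omega/(d+1)\succeq\vartheta^2pp^\top$.

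Let $R_l(b)=(p^\top b)^2/b^\top\Omega b$ for the pair of site $l$. The square of the $l$th self-normalized moment lies between one half and one times $(d+1)\vartheta^2R_l(b)/L$. The sample version of $S$ is the sum of these squares.

By Lemma A.2, if the formula has a solution, then $\max_lR_l\le16$ at some $\beta$. If it has none, then $\max_lR_l\ge T^2/4$ at every $\beta$. The optimal values in the two cases are separated by a factor $cT^2/L$ for (i) and $cT$ for (ii). Since $L\le12kT$, both factors exceed $L^{1-\epsilon}$ when $T$ is a large enough fixed power of $k$. ∎

### A.5. Proof of Theorem 6.1

Let $k=K-1$, and repeat clauses so that there are exactly $2k$. Let $\mathcal F$ be the list of the $3k$ vectors consisting of $e_1,\dots,e_k$ and the clause vectors. An assignment $\sigma$ is a not-all-equal solution if and only if $|f^\top v^\sigma|=1$ for all $f\in\mathcal F$.

Each entry of $\mathcal F$ has its own two instruments. A cluster picks an entry $f$ uniformly, and $Z_1$ and $Z_2$ are the indicators of the two instruments of that entry. With $\vartheta=1/(10\sqrt n)$, the regressors are
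$$X_1=\vartheta e_0+\zeta f+\vartheta\xi_1,\qquad X_2=\vartheta f+\zeta e_0+\vartheta\xi_2 .$$
Here $\zeta,Y_1,Y_2\in\mathbb R$ and $\xi_1,\xi_2\in\mathbb R^K$ are independent and standard Gaussian.

Given $f$, the moment vector has two nonzero coordinates, which are jointly Gaussian and nondegenerate. So $\Sigma_b\succ0$, and (P.2) holds with $\kappa=3$. This remains true if the mean of $\zeta$ is changed. Also $0\in\mathcal Ident$.

*Suppose that there is no solution.* Let $|v|_\infty=1$. We claim that some $f\in\mathcal F$ has $|v_0^2-(f^\top v)^2|\ge1/4$.

If this fails for all $f=e_j$, then $v_0^2>3/4$ and $v_j^2>1/2$ for all $j$. Under the assignment given by the signs of the $v_j$, some clause has three equal literals. For this clause, $(f^\top v)^2>9/2$, which proves the claim.

Take such an $f$, and write $s=v_0$ and $t=f^\top v$. In clusters of type $f$, the common shock $\zeta$ cancels from
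$$sX_1^\top v-tX_2^\top v=\vartheta(s^2-t^2)+\vartheta(s\xi_1-t\xi_2)^\top v .$$
Use this combination of instruments in (2.1). Since $s^2+t^2\le10$ and $|v|^2\le K$,
$$S(0,v)\ge\frac1{3k}\cdot\frac{(s^2-t^2)^2}{(s^2-t^2)^2+10K}\ge\frac1{500K^2}.$$
The interval is therefore bounded with probability at least $1/2$.

*Suppose that $\sigma$ is a solution.* Change the mean of $\zeta$ given $f$ to $-\vartheta f^\top v^\sigma$. Because $(f^\top v^\sigma)^2=1$, both $X_1^\top v^\sigma$ and $X_2^\top v^\sigma$ become centered given $f$. All multiples of $v^\sigma$ then belong to $\mathcal Ident$, and (F4) applies.

The change moves the law of the sample by at most $\vartheta\sqrt n/2=1/20$ in total variation. Under the simulated law, the interval is thus bounded with probability at most $0.3$. A bounded number of repetitions separates the two cases. ∎
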